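# Personalized Bregman Priors Are Universal, up to Constants, for Smooth Convex Clients with Sub-Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized federated learning (PFL) often trains a client by minimizing its loss plus a Bregman divergence to a prior. Shi et al. proposed personalizing the prior as well. We determine what this gains, and whether another method could gain much more, for $\mu$-strongly convex ($\mu\ge0$) and $L$-smooth losses with sub-Gaussian gradient noise.

For every learning algorithm, there is one Bregman geometry whose memory-personalized prior matches the algorithm's worst-case excess risk at every client optimum simultaneously. The price is a universal constant factor in the risk and in the noise level, independent of the dimension and of $L/\mu$. In the same sense, the optimal average risk of any compactly supported population of optima is an area under its Gaussian minimum mean-squared error curve, cut off at the curvatures $\mu$ and $L$. A shared prior suffices when $\mu=0$. When $\mu>0$, data-independent convex regularizers can lose an unbounded factor.

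The matching lower bound uses client-dependent noise. Against algorithms required to work only on i.i.d. samples, the comparison holds for $\mu>0$ with a factor $O(1+\log(L/\mu))$. The geometry need not be efficiently computable.

## 1 Introduction

Federated learning trains models across clients that keep their own data [2]. When the clients differ, a single model serves many of them poorly, and PFL gives each client a model of its own. Common approaches fine-tune a global model [5] or penalize the distance to it [3, 4].

Shi et al. [1] interpret the penalty as a prior. Their framework, pFedBreD, allows a general Bregman divergence and lets each client move the prior using a local gradient, a memory of its previous model, or both. They argue that a prior common to all clients overlooks which client is being trained.

Their analysis concerns convergence of the optimization, and it leaves two statistical questions open.

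1. **Is the framework rich enough?** A client could instead cluster, sample a posterior, or run any other procedure. Such a procedure might use the structure of the population far better than every Bregman proximal step.
2. **What is the optimal risk, and does reaching it require a personalized prior?** A heterogeneity radius cannot answer this, since populations of equal radius can differ greatly in difficulty.

We answer both questions for smooth convex losses with sub-Gaussian gradient noise. The risk at an optimum $x$ means the worst excess risk among all such clients with optimum $x$. Comparisons allow a universal constant factor in the risk and in the noise level. Our contributions are as follows.

- **Universality (Theorem 1).** Every learner is matched, at all optima at once, by the memory rule of pFedBreD in a suitable geometry. The constants do not depend on the dimension or the condition number.
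- **An area law (Theorem 2).** Let $M_\pi$ be the minimum mean-squared error (MMSE) curve of a compactly supported population $\pi$. Its optimal average risk at noise level $\sigma$ is
$$\mu M_\pi(\mu/\sigma)+\int_\mu^L M_\pi(h/\sigma)\,dh .$$
The main step is a lower bound that forces a learner to pay for all curvatures between $\mu$ and $L$ together.
- **The role of personalization (Theorem 3).** The optimal prior can be shared when $\mu=0$. For every $\mu>0$, there are populations on which all shared convex priors have risk of order at least $d\sigma^2/\mu$ as $\sigma\to0$. On the same populations, a personalized prior has exponentially small risk.

## 2 Related Works

**Regularization.** pFedMe [3] and Ditto [4] use quadratic penalties, which pFedBreD [1] generalizes. Chen et al. [6] study minimax rates under a bound on heterogeneity. Cheng et al. [7] compute asymptotic risks of particular methods in linear models. Our comparison covers all learners and is made separately for each population.

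**Meta Learning.** Denevi et al. bound the risk of biased regularization by the variance of the task optima [8]. They also show that conditioning the bias on side information improves this bound [9]. The variance is $M_\pi(0)$, the starting point of the curve in our area law.

**Universality and Instance Optimality.** Mirror descent is nearly minimax optimal for broad classes of online convex problems [10], and achievable adaptive regret bounds are characterized in [11]. Local entropy gives the minimax rate for a Gaussian mean in a bounded convex set [12], which is a problem with a single curvature. Local minimax theory for stochastic optimization describes the roles of the Hessian and the noise covariance [13]. We know of no earlier characterization for arbitrary populations that is uniform in $L/\mu$.

**Bayesian Estimation.** For one quadratic loss with Gaussian noise, the posterior mean is a penalized least-squares estimator [14]. Removing bias by linearizing a concave penalty is classical [15], and other limitations of convex penalties are known [16]. Theorem 3 is an elementary result in this tradition.

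**Chaining.** We use van Handel's comparison theorem [18], which builds on Liu [17]. Zadik [19] and Pathak and Zhivotovskiy [20] express Gaussian width as an integrated risk. Khribch and Chérief-Abdellatif [21] show that $\int_0^\infty M_\pi$ is equivalent to the maximal correlation of $\pi$ with a Gaussian, using posterior-mean chaining and a transport estimator.

Our Lemmas 1 and 2 are penalized and localized versions of those arguments, and our geometry is related to that estimator. Those works concern suprema of random processes. The lower bound for smooth optimization (Lemmas 7 and 8) and the resulting universality theorem are the main new steps here.

## 3 Preliminary

Throughout, $|\cdot|$ is the Euclidean norm, $Z\sim\gamma=N(0,I_d)$, and $0\le\mu\le L$ with $0<L<\infty$.

**Clients.** A client with optimum $x\in\mathbb R^d$ and noise level $\sigma>0$ is a random loss $f:\mathbb R^d\to\mathbb R$ with three properties:

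1. Almost surely, $f$ is $\mu$-strongly convex and $L$-smooth. For $\mu=0$ this means convex and $L$-smooth.
2. The expected loss $\bar f=\mathbf Ef$ is finite and is minimized at $x$.
3. For all $\theta$ and $v$, $\ \mathbf E\exp\langle v,\nabla f(\theta)-\nabla\bar f(\theta)\rangle\le\exp(\sigma^2|v|^2/2)$.

Write $\mathcal C_\sigma(x)$ for this class. An average of $n$ i.i.d. losses from $\mathcal C_{\sigma}(x)$ lies in $\mathcal C_{\sigma/\sqrt n}(x)$. A constant factor in $\sigma$ therefore corresponds to a constant factor in sample size.

**Learners.** A learner $\mathsf A$ is a measurable, possibly randomized map from losses to $\mathbb R^d$. Any trained server state together with a local procedure defines a learner for clients with fresh data. Its *risk profile* is
$$\mathcal R_\sigma(x;\mathsf A)=\sup_{f\in\mathcal C_\sigma(x)}\mathbf E\big[\bar f(\mathsf A(f))-\bar f(x)\big].$$
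Let $\mathcal R^{\rm q}_\sigma\le\mathcal R_\sigma$ be the same supremum restricted to the quadratic clients
$$f(\theta)=\tfrac h2|\theta|^2-\langle hx+\sigma Z,\theta\rangle,\qquad h\in[\mu,L].\tag{1}$$

**Bregman Priors.** A *geometry* is a finite convex function $g$ on $\mathbb R^d$, with conjugate $g^*$. The prior with natural parameter $s$ contributes the penalty
$$\mathcal D_{g^*}(\theta;s)=g^*(\theta)+g(s)-\langle s,\theta\rangle .$$
For smooth, strictly convex $g$, this is the Bregman divergence to the prior mean $\nabla g(s)$ used in [1]. We also allow nonsmooth $g$.

**Populations and Their MMSE Curves.** A *population* is a compactly supported probability measure $\pi$ of optima. For $X\sim\pi$ independent of $Z$, set
$$M_\pi(h)=\mathbf E\big|X-\mathbf E[X\mid hX+Z]\big|^2 .$$
This function is nonincreasing and is at most $\min\{\operatorname{Var}\pi,\ d/h^2\}$, where $\operatorname{Var}\pi=\mathbf E|X-\mathbf EX|^2$. Define the *area*
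$$\mathcal A_\sigma(\pi)=\mu M_\pi(\mu/\sigma)+\int_\mu^LM_\pi(h/\sigma)\,dh .\tag{2}$$
Integrals of risk profiles are upper integrals if the profile is not measurable.

## 4 Methodology

**Framework: A Memorized Prior.** Freeze the global model at $w$ and apply the memory rule of [1] to the natural parameter. This gives $s=w-\eta(w-\theta^{\rm old})$. The regularization weight and the term in $w$ can be absorbed into $g^*$ and $\eta$. The rule then reads
$$\theta^{\rm new}\in\arg\min_\theta\big\{f(\theta)+\mathcal D_{g^*}(\theta;\eta\,\theta^{\rm old})\big\}.$$
We always take $\eta=\mu/2$. The fixed points of the rule are the minimizers in
$$\mathsf B_g(f)\in\arg\min_\theta\big\{f(\theta)+g^*(\theta)-\tfrac\eta2|\theta|^2\big\}.\tag{3}$$
The effective penalty in (3) may be nonconvex, but the whole objective is convex. Since $g$ is finite, $g^*$ grows faster than linearly, so a minimizer exists. In both problems we select the minimizer of least norm.

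**Strategies: Selecting the Geometry by Transport.** Let $X\sim\pi$. If $\mu>0$, let $H$ be the number of the form $2^J\mu$, with integer $J\ge0$, that lies in $[L,2L)$. If $\mu=0$, let $H=L$.

First remove the detail that even curvature $H$ cannot resolve:
$$\psi(x)=\mathbf E\,\hat X(Hx+\sigma Z),\qquad\hat X(y)=\mathbf E[X\mid HX+\sigma Z=y].$$
Then use Brenier's theorem [25] to choose a convex $g$ such that
$$\nabla g\big(\eta X+\tfrac{\sigma}{16}Z\big)\ \text{ has the law of }\ \psi(X).\tag{4}$$
The source has a positive density and the target is bounded, so $g$ is finite and Lipschitz. If $\pi$ has $N$ atoms, $g$ is a maximum of at most $N$ affine functions.

## 5 Framework Design

**Algorithm 1: Personalization with a memorized prior**

1. The server sends the same geometry $g$ to every client.
2. Each client chooses $\theta^0$ and, for $k=1,\dots,R$:
   - sets the prior parameter $s^k=\eta\,\theta^{k-1}$;
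   - computes $\theta^k=\arg\min_\theta\{f(\theta)+\mathcal D_{g^*}(\theta;s^k)\}$.
3. The client returns $\theta^R$.

**Statistical and Convergence Analysis.** Let $C_0=2\cdot10^4$ and $c=1/(16c_0)$, where $c_0$ is the universal constant of Proposition 1. We have not optimized the constants. The geometries below may depend on $\mu$, $L$ and $\sigma$.

**Theorem 1 (universality).** *For every learner $\mathsf A$ and every $\sigma>0$, there is a geometry $g$ such that*
$$\mathcal R_{c\sigma}(x;\mathsf B_g)\le12\,C_0\,\mathcal R_\sigma(x;\mathsf A)\qquad\text{for all }x\in\mathbb R^d .$$
*If $\mu>0$, there is also a geometry $g$ such that*
$$\mathcal R_{c\sigma}(x;\mathsf B_g)\le24\big(1+\log\tfrac L\mu\big)\,\mathcal R^{\rm q}_\sigma(x;\mathsf A)\qquad\text{for all }x\in\mathbb R^d .$$

**Theorem 2 (area law).**

*(a) For every population $\pi$ and every learner $\mathsf A$, including learners that know $\pi$,*
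$$\int\mathcal R_\sigma(x;\mathsf A)\,d\pi(x)\ge\mathcal A_\sigma(\pi)/C_0 .$$

*(b) Let $g$ be the geometry (4) of a population $\hat\pi$. For every population $\pi$,*
$$\int\mathcal R_{c\sigma}(x;\mathsf B_g)\,d\pi(x)\le12\,\mathcal A_\sigma(\hat\pi)+7L\,\mathsf W_2^2(\pi,\hat\pi),$$
*where $\mathsf W_2$ is the quadratic Wasserstein distance.*

*(c) For any nonempty $\Theta\subset\mathbb R^d$, let $\mathcal A^*$ be the supremum of $\mathcal A_\sigma(\pi)$ over finitely supported $\pi$ on $\Theta$. Every learner satisfies $\sup_\Theta\mathcal R_\sigma\ge\mathcal A^*/C_0$, and some $\mathsf B_g$ satisfies $\sup_\Theta\mathcal R_{c\sigma}\le12\mathcal A^*$.*

**Theorem 3 (shared priors are not universal).** *Let $\mu>0$. Let $\mathsf S(f)=\arg\min(f+\Psi)$, where $\Psi$ is any proper closed convex function that does not depend on $f$. For every population $\pi$,*
$$\int\mathcal R^{\rm q}_\sigma(x;\mathsf S)\,d\pi(x)\ge\frac{\sigma^2}{2\mu}\sup_{0<t\le\mu/\sigma}t^2M_\pi(t).$$
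*If $\pi$ is uniform on $\{-D,D\}^d$ and $D\ge\sigma/\mu$, the right side is at least $0.15\,d\sigma^2/\mu$. For the same population, some geometry satisfies*
$$\int\mathcal R_\sigma(x;\mathsf B_g)\,d\pi(x)\le24\,L\,d\,D^2\exp\Big(-\frac{c^2\mu^2D^2}{2\sigma^2}\Big).$$

**Theorem 4 (local convergence).** *For every geometry, Algorithm 1 satisfies $|\theta^R-\mathsf B_g(f)|\le2^{-R}|\theta^0-\mathsf B_g(f)|$. If $\mu=0$, the prior does not depend on the client, and one step suffices.*

**Remark 1.** The first part of Theorem 1 evaluates $\mathsf A$ on all of $\mathcal C_\sigma(x)$, where the noise law may depend on $x$. The second part covers algorithms designed only for i.i.d. samples. Indeed, (1) is the average of $n$ i.i.d. quadratic losses of noise level $\sigma\sqrt n$, and this average is a sufficient statistic. On these clients, a randomized learner can simulate any algorithm that reads the individual samples.

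## 6 Analysis

**Well-Conditioned Clients.** If $L/\mu$ is bounded, then $\mathcal A_\sigma(\pi)\asymp\mu M_\pi(\mu/\sigma)$. Personalization with arbitrary losses and noise in our class is then as hard as denoising the population in Gaussian noise, up to constants in the risk and the noise level.

**Clients without Curvature.** If $\mu=0$ and $L\to\infty$, the area tends to $\sigma\int_0^\infty M_\pi$. Its supremum over populations on a finite set is equivalent to $\sigma$ times the Gaussian width of that set [19, 21]. Theorem 2 thus connects Bayes denoising risks to width bounds through all intermediate condition numbers.

**No Single Curvature Suffices.** Let $X$ have independent coordinates $X_j=\pm1/j$ with fair signs. Take $\sigma=\mu=1$ and $L=d/2\ge2$. The MMSE curve of one fair sign is at most $\min\{1,t^{-2}\}$, and it exceeds $0.3$ for $t\le1$.

Summing over coordinates gives $M_\pi(h)\asymp1/h$ on $[1,L]$. Hence $\mathcal A_1(\pi)\asymp\log L$, whereas $\sup_{h\in[1,L]}hM_\pi(h)\asymp1$. The usual reduction to isotropic Gaussian mean estimation misses an unbounded factor.

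**The Overlooked Information.** The quantity $t^2M_\pi(t)$ in Theorem 3 is the derivative of $I(X;tX+Z)$ with respect to $\log t$. A shared prior keeps paying for the information that identifies the client at coarse scales, even when the data resolve those scales easily. The area (2) involves only $t\ge\mu/\sigma$.

## 7 Conclusion and Discussion

**Conclusion.** For smooth convex clients with sub-Gaussian noise, one shared geometry and a memorized prior match every achievable risk profile, up to constants in the risk and the noise level. The optimal average risk is the area (2). Universality requires a personalized prior exactly when $\mu>0$.

**Limitations and Future Work.** The geometry in Theorem 1 comes from a minimax argument, and even (4) may be expensive to compute or transmit. Theorem 2(b) bounds the effect of estimating the population, but it does not give the optimal number of training clients. We do not know whether the logarithm can be removed when competitors face only i.i.d. clients with many samples. Our results do not cover nonconvex losses, and they do not explain the empirical advantage of the hybrid rule in [1].

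## Appendix A: Details of Theorems

### A.1 Proof Sketch

The risk of $\mathsf B_g$ is bounded by a quantity $U_g$ that is convex in $g$ (Lemma 3). For the geometry (4), the average of $U_g$ is at most a multiple of the area (Lemma 4). A minimax argument turns average bounds into pointwise ones (Lemma 5).

For the lower bound, we study the sets on which a given learner has small risk. Their separated subsets have small radius (Lemma 6) and small Gaussian width (Lemma 7). Together, these facts bound the area (Lemma 8).

### A.2 Related Notations

Dividing all losses and $g^*$ by $\sigma$ divides $\mu$, $L$, the risks and the area by $\sigma$. We therefore set $\sigma=1$ and write $\mathcal A=\mathcal A_1$, except in the proof of Theorem 3.

The Gaussian width is $\omega(T)=\mathbf E\max_{t\in T}\langle Z,t\rangle$. Projection onto a closed convex set $K$ is denoted by $\Pi_K$.

For a bounded random vector $S$, let $W_h=(tS+B_t)_{t\le h^2}$, where $B$ is a Brownian motion independent of everything else. Put $\hat S_h=\mathbf E[S\mid W_h]$.

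### A.3 Basic Propositions

**Proposition 1 (comparison; [18, Theorem 1.3]).** *There is a universal $c_0\ge1$ with the following property. Let $T\subset\mathbb R^d$ be finite. Let $(\xi_t)_{t\in T}$ be centered, with $\mathbf P(|\xi_t-\xi_s|>u)\le2e^{-u^2/(2\tau^2|t-s|^2)}$ for all $u\ge0$. Then, for all real numbers $(a_t)$,*
$$\mathbf E\max_t(\xi_t+a_t)\le\mathbf E\max_t\big(c_0\tau\langle Z,t\rangle+a_t\big).$$

**Proposition 2 (I-MMSE [23]).** *If $S\sim\nu$, the endpoint of $W_h$ is sufficient for $S$. Moreover,*
$$\mathbf E|S-\hat S_h|^2=M_\nu(h),\qquad I(S;W_h)=\int_0^htM_\nu(t)\,dt.$$

**Proposition 3 (decoupling).** *If $\Delta$ is a bounded function of a random element $V$ and $\lambda>0$, then*
$$\mathbf E\langle Z,\Delta\rangle\le I(Z;V)/\lambda+\tfrac\lambda2\mathbf E|\Delta|^2.$$

This is the Donsker–Varadhan inequality applied to $\lambda\langle Z,\Delta\rangle-\lambda^2|\Delta|^2/2$.

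**Proposition 4 (hypercontractivity).** *Let $Q$ be the law of $(Z,\epsilon Z+\sqrt{1-\epsilon^2}Z')$, where $0<\epsilon<1$ and $Z'$ is an independent copy of $Z$. Every law $P$ with marginals $P_1,P_2$ satisfies*
$$\tfrac12\mathrm{KL}(P_1\|\gamma)+\tfrac1{1+\epsilon^2}\mathrm{KL}(P_2\|\gamma)\le\mathrm{KL}(P\|Q).$$

Nelson's inequality [24] gives $\int p_1(z)^{1/2}p_2(y)^{1/(1+\epsilon^2)}\,dQ\le1$ for $p_i=dP_i/d\gamma$. Apply Donsker–Varadhan to the logarithm of this integrand.

**Proposition 5 (convex conditioning).** *If $C$ is convex, $\gamma(C)>0$ and $m=\mathbf E[Z\mid Z\in C]$, then*
$$\mathbf E\big[e^{\langle v,Z-m\rangle}\mid Z\in C\big]\le e^{|v|^2/2}.$$

Indeed, $\mathbf E[e^{\langle v,Z\rangle}1_C(Z)]=e^{|v|^2/2}\gamma(C-v)$. By Prékopa's theorem, $v\mapsto\log\gamma(C-v)$ is concave, and its gradient at $0$ is $m$.

### A.4 General Lemmas

**Lemma 1 (area from a penalized width).** *Let $T$ be compact and $p:T\to\mathbb R$ continuous. Let $X\sim\nu$ be bounded and independent of $Z$. For $H>0$,*
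$$\frac12\int_0^HM_\nu\le\mathbf E\max_{s\in T}\big[\langle Z,s\rangle-p(s)\big]+\mathbf E\min_{s\in T}\big[p(s)+\tfrac H2|s-X|^2\big].$$

*Proof.* Put
$$\Phi(h)=\mathbf E\max_{s\in T}\big[\langle Z,s\rangle-p(s)-\tfrac h2|s-X|^2\big].$$
A maximizer $s_h$ can be chosen as a measurable function of $hX+Z$. Using it at a level $h'<h$ gives
$$\Phi(h')-\Phi(h)\ge\tfrac{h-h'}2\,\mathbf E|s_h-X|^2\ge\tfrac{h-h'}2M_\nu(h).$$
Summing over finer and finer partitions yields $\Phi(0)-\Phi(H)\ge\frac12\int_0^HM_\nu$.

The first term in the statement is $\Phi(0)$. The second is at least $-\Phi(H)$, because its minimizer can be chosen as a function of $X$ and is then independent of $Z$. ∎

**Lemma 2 (localized chaining).** *Let $Z\sim\gamma$ and bounded vectors $S\sim\nu$ and $X$ have any joint law in which $X$ is independent of $Z$. Suppose that $\alpha,h_0>0$ and*
$$I(Z;X,W_h)\le I_0+\alpha^2\int_{h_0}^htM_\nu(t)\,dt\qquad\text{for all }h\ge h_0 .$$
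*Then, for $H=2^Jh_0$ with integer $J\ge0$,*
$$\mathbf E\langle Z,\hat S_H\rangle\le\frac{2I_0}{\alpha h_0}+\alpha h_0\mathbf E|S-X|^2+2\alpha h_0M_\nu(h_0)+4\alpha\int_{h_0}^HM_\nu .$$

*Proof.* Let $h_j=2^jh_0$. Set $\Delta_0=\hat S_{h_0}-X$ and $\Delta_j=\hat S_{h_j}-\hat S_{h_{j-1}}$ for $1\le j\le J$. Since $\mathbf E\langle Z,X\rangle=0$, the left side equals $\sum_{j=0}^J\mathbf E\langle Z,\Delta_j\rangle$. Apply Proposition 3 to term $j$, with $V=(X,W_{h_j})$ and $\lambda=\alpha h_j$.

Since $\sum_{j:h_j\ge t}h_j^{-1}\le2/t$, the information terms sum to at most
$$\frac{2I_0}{\alpha h_0}+2\alpha\int_{h_0}^HM_\nu.$$

For the quadratic terms, we have $\mathbf E|\Delta_0|^2\le2M_\nu(h_0)+2\mathbf E|S-X|^2$. Orthogonality of martingale increments gives $\mathbf E|\Delta_j|^2\le M_\nu(h_{j-1})$ for $j\ge1$. These terms therefore sum to at most
$$\alpha h_0\big(M_\nu(h_0)+\mathbf E|S-X|^2\big)+\alpha\sum_{j=0}^{J-1}h_jM_\nu(h_j).$$
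Finally, $h_jM_\nu(h_j)\le2\int_{h_{j-1}}^{h_j}M_\nu$ for $j\ge1$. ∎

### A.5 Supporting Lemmas for the Upper Bound

Define
$$U_g(x)=\mathbf E\,g\big(\eta x+\tfrac Z{16}\big)+\min_y\Big\{g^*(y)-\eta\langle x,y\rangle+\tfrac L2|y-x|^2\Big\}.\tag{5}$$
If $y$ attains this minimum, then
$$U_g(x)=\mathbf E\,\mathcal D_{g^*}\big(y;\eta x+\tfrac Z{16}\big)+\tfrac L2|y-x|^2,\tag{6}$$
and both terms are nonnegative.

**Lemma 3 (risk bound).** *For all $g$, $x$ and $x'$,*
$$\mathcal R_c(x;\mathsf B_g)\le8U_g(x')+7L|x-x'|^2.$$

*Proof.* Take $f\in\mathcal C_c(x)$. Write
$$\hat\theta=\mathsf B_g(f),\qquad\mathcal E=\bar f-\bar f(x),\qquad\xi=\bar f-f,\qquad p=g^*-\tfrac\eta2|\cdot|^2.$$
Let $y$ attain the minimum in $U_g(x')$. By (3),
$$\mathcal E(\hat\theta)\le\mathcal E(y)+\xi(\hat\theta)-\xi(y)+p(y)-p(\hat\theta).$$
Strong convexity and $|\hat\theta-x'|^2\le\frac32|\hat\theta-x|^2+3|x-x'|^2$ give
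$$\tfrac34\mathcal E(\hat\theta)\ge\tfrac\eta2|\hat\theta-x'|^2-\tfrac{3\mu}4|x-x'|^2 .$$
Subtract the two inequalities and use $|y|^2+|x'|^2\ge2\langle x',y\rangle$:
$$\begin{aligned}\tfrac14\mathcal E(\hat\theta)\le{}&\mathcal E(y)+\tfrac{3\mu}4|x-x'|^2+g^*(y)-\eta\langle x',y\rangle-\xi(y)\\&+\sup_\theta\big[\xi(\theta)+\eta\langle x',\theta\rangle-g^*(\theta)\big].\end{aligned}$$

The process $\xi$ is centered and continuous. Integrating its gradient along a segment and using Jensen's inequality shows that $\xi(\theta)-\xi(\theta')$ is $c|\theta-\theta'|$-sub-Gaussian.

The supremum can be restricted to a countable dense subset of the graph of $g^*$. Proposition 1 and monotone convergence then bound its expectation by $\mathbf Eg(\eta x'+Z/16)$.

Smoothness gives $\mathcal E(y)\le L|y-x'|^2+L|x-x'|^2$. By (6),
$$\tfrac14\mathbf E\,\mathcal E(\hat\theta)\le2U_g(x')+\tfrac74L|x-x'|^2.\qquad∎$$

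**Lemma 4 (transport geometry).** *The geometry (4) of a population $\pi$ satisfies $\int U_g\,d\pi\le\frac32\mathcal A(\pi)$. Its Lipschitz constant is at most $\max_{x\in\operatorname{supp}\pi}|x|$.*

*Proof.* The second claim holds because $\psi$ takes values in the convex hull of the support.

Write $M=M_\pi$ and $V=\eta X+Z/16$. Jensen's inequality gives $\mathbf E|\psi(X)-X|^2\le M(H)$.

Draw $S$ from the conditional law of $X$ given $\psi(X)$, evaluated at $\nabla g(V)$. Then $S\sim\pi$ and $\psi(S)=\nabla g(V)$. Also, $\mathbf E[\hat S_H\mid S,X,Z]=\psi(S)$.

Since $\psi(S)$ and $\psi(X)$ have the same law, Fenchel's equality gives
$$\mathbf Eg(V)+\mathbf Eg^*(\psi(X))=\mathbf E\langle V,\psi(S)\rangle.$$
Taking $y=\psi(x)$ in (5), we get
$$\int U_g\,d\pi\le\tfrac1{16}\mathbf E\langle Z,\hat S_H\rangle+\eta\,\mathbf E\langle X,\psi(S)-\psi(X)\rangle+\tfrac L2M(H).$$

Let $q=\mathbf E|S-X|^2$, so that $\mathbf E|X-\psi(S)|^2\ge q/2-M(H)$. Equality of the two laws also gives
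$$\mathbf E\langle X,\psi(S)-\psi(X)\rangle=\tfrac12\mathbf E|X-\psi(X)|^2-\tfrac12\mathbf E|X-\psi(S)|^2\le M(H)-\tfrac q4 .$$
As $H\ge L$ and $\eta\le L/2$, it follows that
$$\int U_g\,d\pi\le\tfrac1{16}\mathbf E\langle Z,\hat S_H\rangle-\tfrac\mu8q+LM(L).\tag{7}$$

The MMSE of $S$ given $(X,W_t)$ is at most $\min\{q,M(t)\}$. Use independence of $X$ and $Z$, data processing, and Proposition 2 conditionally on $X$. For $h\ge h_0>0$, they give
$$I(Z;X,W_h)=I(Z;W_h\mid X)\le I(S;W_h\mid X)\le\tfrac{h_0^2}2q+\int_{h_0}^htM(t)\,dt .$$
Whenever $H=2^Jh_0$, Lemma 2 with $\alpha=1$ yields
$$\mathbf E\langle Z,\hat S_H\rangle\le2h_0q+2h_0M(h_0)+4\int_{h_0}^HM .$$

If $\mu>0$, take $h_0=\mu$; the terms in $q$ then cancel in (7). If $\mu=0$, take $h_0=2^{-J}L$ and let $J\to\infty$. In both cases,
$$\int U_g\,d\pi\le\tfrac18\mu M(\mu)+\tfrac14\int_\mu^{2L}M+LM(L)\le\tfrac14\mathcal A(\pi)+\tfrac54LM(L).$$
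Monotonicity gives $LM(L)\le\mathcal A(\pi)$. ∎

**Lemma 5 (from averages to every optimum).** *Suppose $b:\mathbb R^d\to[0,\infty]$ satisfies $\mathcal A(\pi)\le\int b\,d\pi$ for every finitely supported $\pi$. Then some geometry satisfies $\mathcal R_c(x;\mathsf B_g)\le12\,b(x)$ for all $x$.*

*Proof.* By Lemma 3, it suffices to obtain $U_g\le\frac32b$. Adding a constant to $g$ does not change $U_g$, so we impose $g(0)=0$. We use the topology of locally uniform convergence.

*Convexity and semicontinuity.* By Fenchel duality, the minimum in (5) equals
$$\sup_s\Big\{\langle s-\eta x,x\rangle-\tfrac1{2L}|s-\eta x|^2-g(s)\Big\}.$$
This is convex and lower semicontinuous in $g$.

The first term of (5) is affine in $g$. It is lower semicontinuous by Fatou's lemma: a convergent sequence of geometries has bounded subgradients at $0$, hence a common minorant $-C|s|$. Thus $g\mapsto U_g(x)$ is convex and lower semicontinuous.

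*Compactness.* Suppose $b(x)<\infty$ and let $\mathcal K_x=\{g:U_g(x)\le\frac32b(x)\}$. This set is closed. For $g\in\mathcal K_x$, equation (6) bounds $|y|$. It also bounds a Gaussian integral of the nonnegative convex function $\tilde g=\mathcal D_{g^*}(y;\cdot)$.

A convex function is at most its average over a unit ball centered at the point. The functions $\tilde g$ are therefore uniformly bounded on bounded sets, and so are the functions $g=\tilde g-\tilde g(0)+\langle\cdot,y\rangle$. By convexity, they are locally equi-Lipschitz. Hence $\mathcal K_x$ is compact by Arzelà–Ascoli.

*Finite intersections.* Let $T\subset\{b<\infty\}$ be finite and nonempty. Let $\mathcal G$ be the compact convex set of geometries with Lipschitz constant at most $\max_{x\in T}|x|$. Sion's minimax theorem and Lemma 4 give
$$\min_{g\in\mathcal G}\max_{x\in T}\big(U_g(x)-\tfrac32b(x)\big)=\sup_{\pi\text{ on }T}\ \min_{g\in\mathcal G}\int\big(U_g-\tfrac32b\big)\,d\pi\le0 .$$
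The compact sets $\mathcal K_x$ thus have the finite intersection property, so they have a common element. If $b\equiv\infty$, any geometry works. ∎

### A.6 Supporting Lemmas for the Lower Bound

Fix a learner $\mathsf A$ and write $r=\mathcal R_1(\cdot\,;\mathsf A)$. On the client (1), the learner sees $hx+Z$ and its excess loss is $\frac h2|\hat\theta-x|^2$. So for finitely supported $\pi$ and $h\in[\mu,L]$,
$$hM_\pi(h)\le2\int\mathcal R_1^{\rm q}(\cdot\,;\mathsf A)\,d\pi\le2\int r\,d\pi .\tag{8}$$

The next lemma follows the constrained risk argument of Brown and Low [22].

**Lemma 6 (radius bound).** *Suppose $0<a_0\le a$, $r(x_0)\le a_0$ and $r(x)\le a$. If $D=|x-x_0|$ satisfies $\mu D^2\le32a\le LD^2$, then*
$$D\le\frac{32a}{\sqrt{\log(2a/a_0)}}.$$

*Proof.* Use (1) with $h=32a/D^2\in[\mu,L]$. Let $G$ be the event $|\hat\theta-x|<D/2$. Markov's inequality gives $\mathbf P_x(G)\ge3/4$ and $\mathbf P_{x_0}(G)\le a_0/(4a)$.

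The likelihood ratio has second moment $e^{h^2D^2}$ under $\mathbf P_{x_0}$. By Cauchy–Schwarz, $\frac9{16}\le\frac{a_0}{4a}e^{h^2D^2}$. Thus $32a/D=hD\ge\sqrt{\log(2a/a_0)}$. ∎

**Lemma 7 (width bound).** *Assume $L\ge2\mu$ and $a>0$. Let $T$ be a nonempty finite set such that*

- *$r\le a$ on $T$;*
- *$\mu\operatorname{diam}(T)^2\le4a$;*
- *$L|x-x'|^2\ge1024a$ for all distinct $x,x'\in T$.*

*Then $\omega(T)\le500a$.*

*Proof.* We may assume $|T|\ge2$. Set
$$\epsilon=\tfrac1{50},\qquad\ell=\tfrac L2,\qquad\delta=8\sqrt{a/L}.$$
The points of $T$ are at least $4\delta$ apart.

*Step 1: the size of $T$.* Let $\pi$ be uniform on $T$. By (8), $hM_\pi(h)\le2a$ on $[\mu,L]$. The same bound holds on $[0,\mu]$, because $\operatorname{Var}\pi\le\operatorname{diam}(T)^2/2$. By Proposition 2, the observation at level $L$ carries information at most $2aL$.

Round the posterior mean at that level to the nearest point of $T$. The error probability is at most $M_\pi(L)/(2\delta)^2\le1/128$. Fano's inequality gives
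$$2aL\ge\tfrac{127}{128}\log|T|-0.05\ge\tfrac12\log|T|.$$
Hence $\log|T|\le4aL$.

*Step 2: a self-consistent polytope.* We need smooth losses whose minimizers lie exactly in $T$. To obtain them, we move each point inward along the mean of its own normal cone.

Let $\mathbb B$ be the closed ball of radius $\delta$ about $0$. For $v=(v_x)\in\mathbb B^T$, put
$$\tilde x=x-v_x,\qquad K=\operatorname{conv}\{\tilde x:x\in T\},\qquad C_x=\Big\{z:\langle z,\tilde x\rangle=\max_{k\in K}\langle z,k\rangle\Big\}.$$
The points $\tilde x$ are distinct. Their normal cones $C_x$ therefore partition $\mathbb R^d$ up to a null set.

Consider the map of $\mathbb B^T$ into itself given by
$$v_x\mapsto\Pi_{\mathbb B}\Big(v_x+\mathbf E\big[1_{C_x}(Z)\,(\epsilon Z/\ell-v_x)\big]\Big).$$
At any $v$, almost every $z$ has a unique maximizing index, and this index is locally constant in $v$. The map is thus continuous by dominated convergence. Brouwer's theorem provides a fixed point, which we use from now on.

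Define $X\in T$ by $Z\in C_X$. For $p_x=\gamma(C_x)>0$, let $m_x=\mathbf E[Z\mid X=x]$, which lies in $C_x$. Call such an $x$ *good* if $\epsilon|m_x|\le\ell\delta$.

For good $x$, the point $(1-p_x)v_x+p_x\epsilon m_x/\ell$ already lies in $\mathbb B$. The fixed-point equation then gives
$$\ell v_x=\epsilon m_x,\qquad\text{and hence}\qquad\Pi_Kx=\tilde x.\tag{9}$$

Proposition 3 with $\Delta=m_X$ and $\lambda=1$ gives $\mathbf E|m_X|^2\le2\log|T|\le8aL$. Since $(\ell\delta)^2=16aL$, Markov's inequality gives
$$\mathbf P(X\text{ is not good})\le\epsilon^2.\tag{10}$$

Also, $|\tilde x-\tilde x'|\ge|x-x'|/2$. The Sudakov–Fernique inequality therefore gives $\omega(T)\le2\omega(K)$.

*Step 3: hard clients.* Translate coordinates so that $0\in K$. Then $T$ and $K$ lie in the centered ball of radius $\varrho=\frac32\operatorname{diam}T$, and $\mu\varrho^2\le9a$.

With an independent $Z'\sim\gamma$, define
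$$Y=\mu X+\epsilon Z+\sqrt{1-\epsilon^2}\,Z',\qquad f(\theta)=\tfrac\ell2\operatorname{dist}(\theta,K)^2+\tfrac\mu2|\theta|^2-\langle Y,\theta\rangle .$$
This loss is $\mu$-strongly convex. It is $L$-smooth because $\ell+\mu\le L$.

Condition on $X=x$ for a good $x$. By (9), $\nabla\bar f(x)=0$. By Proposition 5, the gradient noise is $1$-sub-Gaussian. The conditional law of $f$ therefore belongs to $\mathcal C_1(x)$. Expanding squares, with $k=\Pi_K\theta$, gives
$$\bar f(\theta)-\bar f(x)=\epsilon\langle m_x,\tilde x-k\rangle+\tfrac\ell2|\theta-k-v_x|^2+\tfrac\mu2|\theta-x|^2 .\tag{11}$$

Let $S=\Pi_K\mathsf A(f)$, whether or not $X$ is good, and let $\nu$ be its law. Given $X$, draw $Z^*$ from $\gamma(\cdot\mid C_X)$, independently of everything else. Then $Z^*\sim\gamma$.

Write $\varphi(z)=\max_{k\in K}\langle z,k\rangle\ge0$. From $r\le a$ and (11),
$$a/\epsilon\ge\mathbf E\big[1_{\{X\text{ good}\}}\big(\varphi(Z^*)-\langle Z^*,S\rangle\big)\big].$$
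The quantity in parentheses is at most $\varphi(Z^*)+\varphi(-Z^*)$.

Since $0\in K$, we have $\omega(K)\ge0.39\max_{k\in K}|k|$. The Gaussian Poincaré inequality then gives $(\mathbf E\varphi(Z)^2)^{1/2}\le3\omega(K)$. By (10) and Cauchy–Schwarz,
$$a/\epsilon\ge(1-6\epsilon)\,\omega(K)-\mathbf E\langle Z^*,S\rangle.\tag{12}$$

*Step 4: the output correlates weakly with $Z^*$.* Let $P$ be the law of $(Z,Y)$, and let $Q$ be as in Proposition 4. Since $X$ is a function of $Z$,
$$\mathrm{KL}(P\|Q)=\frac{\mu^2\,\mathbf E|X|^2}{2(1-\epsilon^2)}\le\mu^2\varrho^2 .$$

Let $W_h$ be the observation process of $S$. Then $Z^*\to Z\to Y\to S\to W_h$ is a Markov chain. Apply Proposition 4 to the conditional law of $(Z,Y)$ given $W_h$, and average:
$$\tfrac12I(Z;W_h)+\tfrac1{1+\epsilon^2}I(Y;W_h)\le I(Z,Y;W_h)+\mathrm{KL}(P\|Q).$$
Here $I(Z,Y;W_h)=I(Y;W_h)\le I(S;W_h)<\infty$. Rearranging and using Proposition 2 gives
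$$I(Z^*;W_h)\le I(Z;W_h)\le2\mu^2\varrho^2+2\epsilon^2\int_0^htM_\nu(t)\,dt .$$

Choose $h_0=9a/(\epsilon\varrho^2)$, so that $\mu\le\epsilon h_0$. Since $M_\nu\le\varrho^2$, Lemma 2 applies to $(Z^*,S,0)$ with $\alpha=2\epsilon$ and $I_0=3\epsilon^2h_0^2\varrho^2$.

Lemma 1 with the set $K$ and $p=0$ gives $\int_0^\infty M_\nu\le2\omega(K)$. As $H\to\infty$, $\hat S_H\to S$ in $L^2$. Therefore
$$\mathbf E\langle Z^*,S\rangle\le(3+2+4)\,\epsilon h_0\varrho^2+16\epsilon\,\omega(K)=81a+16\epsilon\,\omega(K).$$

Substituting in (12) gives $0.56\,\omega(K)\le131a$. Hence $\omega(T)\le2\omega(K)\le500a$. ∎

**Lemma 8 (all curvatures together).** *If $L\ge2\mu$ and $\pi$ is finitely supported, then*
$$\int_0^LM_\pi\le6560\Big(\int r\,d\pi+\mu\operatorname{Var}\pi\Big).$$

*Proof.* Assume the right side is finite. Let $X\sim\pi$ and $u(x)=r(x)+\mu|x-\mathbf EX|^2$. Fix any $a_0>\mathbf Eu(X)$, and choose $x_0\in\operatorname{supp}\pi$ with $u(x_0)\le a_0$.

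Put $a_j=2^ja_0$ and $T_j=\{x\in\operatorname{supp}\pi:u(x)\le a_j\}$. We use indices $j\ge0$ up to the first one for which $T_j$ is the whole support. Note that $\mu\operatorname{diam}(T_j)^2\le4a_j$.

Let $N_j\subset T_j$ be a maximal set containing $x_0$ whose distinct points satisfy $L|s-s'|^2\ge1024a_j$. Lemmas 7 and 6 give
$$\omega(N_j)\le500a_j,\qquad\max_{s\in N_j}|s-x_0|\le D_j:=\frac{40a_j}{\sqrt{j+1}} .$$

The variable $\zeta_j=\max_{s\in N_j}\langle Z,s-x_0\rangle$ is a $D_j$-Lipschitz function of $Z$ with mean $\omega(N_j)$. By Gaussian concentration,
$$\mathbf E(\zeta_j-580a_j)_+\le\int_{80a_j}^\infty e^{-t^2/(2D_j^2)}\,dt\le20a_je^{-2(j+1)} .$$
These bounds sum to at most $20a_0/(e^2-2)\le4a_0$.

On $N=\bigcup_jN_j$, define $p(s)=580\min\{a_j:s\in N_j\}$. We have shown that
$$\mathbf E\max_{s\in N}\big[\langle Z,s\rangle-p(s)\big]\le4a_0 .$$

Let $j$ be the least index with $X\in T_j$, so that $a_j\le a_0+2u(X)$. By maximality, some $s\in N_j$ satisfies $L|s-X|^2\le1024a_j$. Consequently,
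$$\mathbf E\min_{s\in N}\big[p(s)+\tfrac L2|s-X|^2\big]\le1092\cdot3a_0 .$$
Lemma 1 gives $\int_0^LM_\pi\le6560a_0$. Let $a_0$ decrease to $\mathbf Eu(X)$. ∎

### A.7 Proof of Theorems

**Proof of Theorem 2.** (a) First let $\pi$ be finitely supported, and put $\bar r=\int r\,d\pi$. If $L<2\mu$, then (8) gives $\mathcal A(\pi)\le2\mu M_\pi(\mu)\le4\bar r$.

If $L\ge2\mu$, let $\pi_Y$ be the posterior of $X\sim\pi$ given $Y=\mu X+Z$. Then
$$\mathbf E\int r\,d\pi_Y=\bar r,\qquad\mathbf E\operatorname{Var}\pi_Y=M_\pi(\mu).$$
Two observations with independent Gaussian noises combine into one, so
$$\mathbf EM_{\pi_Y}(h)=M_\pi\big(\sqrt{\mu^2+h^2}\big)\ge M_\pi(\mu+h).$$
Apply Lemma 8 to $\pi_Y$, average over $Y$, and use (8):
$$\int_\mu^{\mu+L}M_\pi\le6560\big(\bar r+\mu M_\pi(\mu)\big)\le19680\,\bar r .$$
Adding $\mu M_\pi(\mu)\le2\bar r$ gives $\mathcal A(\pi)\le C_0\bar r$.

For a general population, let $b\ge r$ be measurable and $\pi$-integrable. If there is no such $b$, the claim is trivial. The empirical measures $\pi_N$ of an i.i.d. sample almost surely converge weakly to $\pi$ and satisfy $\int b\,d\pi_N\to\int b\,d\pi$.

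With $\phi$ the standard Gaussian density,
$$M_\pi(h)=\int|x|^2\,d\pi-\int\frac{\big|\int x\,\phi(y-hx)\,d\pi(x)\big|^2}{\int\phi(y-hx)\,d\pi(x)}\,dy .$$
The supports lie in one compact set, so dominated convergence gives $\mathcal A(\pi_N)\to\mathcal A(\pi)$. Thus $\mathcal A(\pi)\le C_0\int b\,d\pi$, which proves (a).

(b) Integrate Lemma 3 over an optimal coupling of $x\sim\pi$ and $x'\sim\hat\pi$. Then apply Lemma 4 to $\hat\pi$.

(c) The lower bound follows from (a). For the upper bound, apply Lemma 5 with $b=\mathcal A^*$ on $\Theta$ and $b=\infty$ elsewhere. ∎

**Proof of Theorem 1.** By Theorem 2(a), Lemma 5 applies to $b=C_0\mathcal R_1(\cdot\,;\mathsf A)$. This proves the first claim.

If $\mu>0$, substituting (8) into (2) gives, for every finitely supported $\pi$,
$$\mathcal A(\pi)\le2\big(1+\log\tfrac L\mu\big)\int\mathcal R_1^{\rm q}(\cdot\,;\mathsf A)\,d\pi .$$
Lemma 5 now proves the second claim. ∎

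**Proof of Theorem 3.** Use the client (1) with $h=\mu$. Then $\hat\theta=\operatorname{prox}_{\Psi/\mu}(x+z)$, where $z=\sigma Z/\mu$.

Fix $0<t\le\mu/\sigma$ and put $\lambda=\mu/(\sigma t)\ge1$. Since $x+z-\hat\theta\in\partial\Psi(\hat\theta)/\mu$,
$$\hat\theta=\operatorname{prox}_{\lambda\Psi/\mu}\big(\hat\theta+\lambda(x+z-\hat\theta)\big).$$
The argument on the right is at distance $(\lambda-1)|x-\hat\theta|$ from $x+\lambda z=x+Z/t$. Proximal maps are nonexpansive, so
$$\big|\operatorname{prox}_{\lambda\Psi/\mu}(x+Z/t)-x\big|\le\lambda|\hat\theta-x| .$$
Averaging over $X\sim\pi$ gives $M_\pi(t)\le\lambda^2\mathbf E|\hat\theta-X|^2$. The excess loss is $\frac\mu2|\hat\theta-X|^2$, so the first claim follows.

For the cube, the coordinates decouple. The posterior variance of a fair sign is at least twice its posterior error probability. Hence
$$M_\pi(1/D)\ge2\,\mathbf P(Z_1>1)\,dD^2\ge0.3\,dD^2.$$
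Taking $t=1/D$ gives the stated lower bound.

Estimating each coordinate by $D$ times the sign of its observation gives $M_\pi(t)\le2dD^2e^{-t^2D^2/2}$. Now apply Theorem 2(b) at level $\sigma/c$ with $\hat\pi=\pi$, and use $\mathcal A_{\sigma/c}(\pi)\le LM_\pi(c\mu/\sigma)$. ∎

**Proof of Theorem 4.** If $\mu=0$, then $s^k=0$ and the first step solves (3).

If $\mu>0$, then $f+g^*$ is $\mu$-strongly convex. The map $s\mapsto\arg\min_\theta\{f(\theta)+g^*(\theta)-\langle s,\theta\rangle\}$ is therefore $1/\mu$-Lipschitz. Each step of Algorithm 1 is a contraction with factor $\eta/\mu=1/2$. Its fixed point satisfies $\eta\theta\in\nabla f(\theta)+\partial g^*(\theta)$, which is the optimality condition of (3). ∎
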